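# Extreme Points and Homogeneous Polynomial Optimization over a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof that the maximum absolute value of a super-symmetric multilinear function, taken over unit vectors of a Euclidean space, is attained with all the vectors equal. This is the equivalence theorem of Chen, He, Li and Zhang, and it goes back to Banach. The proof has two ingredients. First, if vectors are regarded as linear forms, then the multilinear function is a linear function of their product, so it is maximized at an extreme point of the set of products. Second, by the formula for a difference of two squares, a product with two independent factors is never extreme. The argument needs no induction on the degree and no procedure that moves the vectors toward each other.

**Keywords:** super-symmetric tensor, spherical constraint, extreme point, Banach's theorem.

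**Mathematics Subject Classification:** 15A69, 90C26, 46G25, 52A20.

## 1 Introduction

A homogeneous polynomial of degree $d$ is obtained from a super-symmetric multilinear function by setting its $d$ arguments equal. Letting the arguments vary independently gives the *tensor relaxation* of a polynomial optimization problem, which underlies the approximation algorithms of He et al. [9]. Chen et al. [5, Theorem 4.1] proved that, when the absolute value is maximized over a Euclidean sphere, the relaxation does not change the optimal value. This is what allows their Maximum Block Improvement method to be applied to polynomials. It also shows that a super-symmetric tensor has a best rank-one approximation that is itself super-symmetric.

The result is usually named after Banach [1], and its proofs fall mainly into two groups. The analytic proofs go back to Kellogg [12] and to van der Corput and Schaake [15]. They establish a sharp Bernstein-type bound for the gradient of a homogeneous polynomial, from which the theorem follows by induction on $d$. Hörmander [10] gave a related treatment through the zeros of polynomials. Further references can be found in Chatzakou and Sarantopoulos [4].

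The variational proofs start from an optimal solution of the relaxation. Their usual tool is that two of its vectors $x,y$ may both be replaced by the bisector $(x+y)/\|x+y\|$ without losing optimality. When $d$ is a power of two, finitely many replacements make all the vectors equal; see Hübener et al. [11, Lemma 4]. For general $d$ the process need not terminate, and one has to measure its progress. Chen et al. [5] do so by an angle, within an induction on $d$; see also Nesterov and Nemirovski [13]. The shortest earlier proof known to us is that of Łojasiewicz, published by Bochnak and Siciak [2] (see also Dineen [6, Proposition 1.44]), which measures progress along an auxiliary direction. Pappas et al. [14] gave an explicit construction of a maximizer. Friedland [7] reduced the problem to dimension two and analyzed the tensors that have a non-symmetric maximizer.

In this paper we show that the replacement process can be dropped. The identity behind it, when written for products of linear forms, expresses any product with two independent factors as a convex combination of two other products. The theorem then follows from the principle that a linear objective is maximized at an extreme point. The identity is classical and is the basis of the bisector proofs above. Carando and Rodríguez [3, Lemma 2.1], for instance, use it to show that the normalized sum and the normalized difference are both optimal. The linearization is also classical, being the universal property of the symmetric power. Our contribution is only the proof obtained by combining the two, which we have not seen elsewhere.

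Section 2 sets up the two models. Section 3 contains the proof and compares it with its closest predecessors. Section 4 shows that the same proof covers real and complex inner product spaces of any dimension.

## 2 Notations and Models

Let $\mathcal F=(\mathcal F_{i_1\cdots i_d})\in\mathbb R^{n^d}$ be a tensor of order $d\ge 1$, and let

$$
F(x^1,\dots,x^d)=\sum_{1\le i_1,\dots,i_d\le n}\mathcal F_{i_1\cdots i_d}\,x^1_{i_1}\cdots x^d_{i_d}
$$

be its multilinear function. The tensor is *super-symmetric* if permuting the indices does not change its entries. We write $\|\cdot\|$ for the Euclidean norm. For a linear subspace $K\neq\{0\}$ of $\mathbb R^n$, consider the homogeneous polynomial model

$$
(H)\qquad \max\ |F(x,\dots,x)|\quad\text{s.t.}\quad \|x\|=1,\ x\in K,
$$

and its tensor relaxation

$$
(T)\qquad \max\ |F(x^1,\dots,x^d)|\quad\text{s.t.}\quad \|x^i\|=1,\ x^i\in K,\ i=1,\dots,d.
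$$

Their optimal values are $v(H)$ and $v(T)$. Clearly $v(H)\le v(T)$.

To a vector $x\in\mathbb R^n$ we attach the linear form $\ell_x=x_1\xi_1+\dots+x_n\xi_n$ in the indeterminates $\xi_1,\dots,\xi_n$. Homogeneous polynomials of degree $d$ in these indeterminates are identified with their coefficient vectors.

A point of a set $P\subseteq\mathbb R^N$ is *extreme* if it does not lie strictly between two distinct points of $P$. The set need not be convex. We use the textbook fact that *a linear function on a nonempty compact set attains its maximum at an extreme point*. To see this, take a maximizer of largest Euclidean norm. If it lay strictly between two distinct points of the set, both would be maximizers, and one of them would have a larger norm.

## 3 Equivalence of $(H)$ and $(T)$

### 3.1 The Extreme Point Argument

**Theorem 3.1** *If $\mathcal F\in\mathbb R^{n^d}$ is super-symmetric and $K\ne\{0\}$ is a linear subspace of $\mathbb R^n$, then $v(H)=v(T)$.*

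*Proof.* By super-symmetry, the rule $L(\xi_{i_1}\cdots\xi_{i_d}):=\mathcal F_{i_1\cdots i_d}$ defines a linear function on the homogeneous polynomials of degree $d$, and $L(\ell_{x^1}\cdots\ell_{x^d})=F(x^1,\dots,x^d)$. The set

$$
P=\{\ell_{x^1}\cdots\ell_{x^d}\ :\ x^1,\dots,x^d\text{ are unit vectors in }K\}
$$

is compact and equals $-P$. Hence $v(T)=L(p)$ for some extreme point $p=\ell_{x^1}\cdots\ell_{x^d}$ of $P$.

Suppose that two of these vectors, say $x$ and $y$, are linearly independent, and let $q$ be the product of the other $d-2$ factors. Write $(x+y)/2=\alpha u$ and $(x-y)/2=\beta w$, with $\alpha,\beta>0$ and unit vectors $u,w\in K$. Then $\alpha^2+\beta^2=1$ by the parallelogram law, and

$$
p=(\alpha\ell_u+\beta\ell_w)(\alpha\ell_u-\beta\ell_w)\,q=\alpha^2\,(\ell_u\ell_u\,q)+\beta^2\,(\ell_w\ell_{-w}\,q).\tag{1}
$$

The two products on the right belong to $P$. They are distinct, since their difference $(\ell_u^2+\ell_w^2)\,q$ is a product of nonzero polynomials. This contradicts the extremality of $p$. Therefore $x^i=\pm x^1$ for all $i$, and $v(T)=|F(x^1,\dots,x^1)|\le v(H)$. $\square$

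Chen et al. state the result with the subspace given as the image of a mapping.

**Corollary 3.2** ([5, Theorem 4.1]) *Let $\mathcal F\in\mathbb R^{n^d}$ be super-symmetric, and let $g:\mathbb R^m\to\mathbb R^n$ be a mapping whose image is a nonzero linear subspace. Then*

$$
\max_{\|g(x)\|=1}|F(g(x),\dots,g(x))|=\max_{\|g(x^i)\|=1,\ i=1,\dots,d}|F(g(x^1),\dots,g(x^d))|.
$$

*Proof.* The two sides are $v(H)$ and $v(T)$ for $K=g(\mathbb R^m)$. $\square$

In [5] the components of $g$ are homogeneous polynomials of a common degree, an assumption that neither proof uses. If the image is $\{0\}$, both problems are infeasible.

### 3.2 Comparison with the Bisector Proofs

The proofs of Łojasiewicz [2] and of Chen et al. [5] can both be described in four steps.

1. *Replacement.* One shows that replacing two vectors of an optimal tuple by their bisector preserves optimality. This is an analysis of the equality case for $d=2$.

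2. *Preparation.* One singles out a nonempty compact family of optimal tuples on which bisecting is useful. In [5] these are the tuples with at most two distinct vectors, which exist by induction on $d$. In Łojasiewicz's argument one chooses a direction $a$ orthogonal to none of the vectors, adjusts their signs, and imposes $a^{\mathrm T}x^i\ge\varepsilon>0$.

3. *Auxiliary problem.* One maximizes a measure of alignment over this family. It is the inner product of the two distinct vectors in the first case, and $\sum_i a^{\mathrm T}x^i$ in the second.

4. *Progress.* One checks that replacement, repeated if necessary, leads back into the family and strictly increases the measure.

In the proof of Theorem 3.1, identity (1) takes the place of Step 1, and Steps 2 and 4 disappear. What remains of Step 3 is the general fact about extreme points in Section 2, which involves neither tensors nor tuples of vectors. The only added ingredient is the definition of $L$.

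The saving comes from keeping both terms of (1). A bisector proof moves from $p$ to the first product, and so it must explain in what sense that product is better than $p$. With both terms present, it is enough that $p$ lies between them.

The proof also shows where the spherical constraint matters, namely in the equation $\alpha^2+\beta^2=1$. For the maximum norm, the vectors $x=(1,1)^{\mathrm T}$ and $y=(-1,1)^{\mathrm T}$ give $\alpha^2+\beta^2=2$. This is exactly the ratio of the two optimal values in the box-constrained Example 4.3 of [5].

## 4 Extensions

The classical theorem is usually stated for real or complex Hilbert spaces. Our argument gives that version as well.

**Proposition 4.1** *Let $V\neq\{0\}$ be an inner product space over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $F:V^d\to\mathbb K$ be symmetric and $\mathbb K$-linear in each argument. Then*

$$
\sup_{\|x\|=1}|F(x,\dots,x)|=\sup_{\|x^1\|=\dots=\|x^d\|=1}|F(x^1,\dots,x^d)|.
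$$

*Proof.* Any $d$ vectors lie in a finite-dimensional subspace, so we may assume that $V=\mathbb K^n$ with the standard inner product. The real case is Theorem 3.1.

In the complex case, define $L$ and $P$ as before, with complex coefficients. The set $P$ is invariant under scalars of modulus one. The right-hand side is therefore the maximum of the real-linear function $\operatorname{Re}L$ on $P$, and it is attained at an extreme point $\ell_{x^1}\cdots\ell_{x^d}$. If two of these vectors are independent over $\mathbb C$, then so are the corresponding $u$ and $w$. Thus $\ell_u^2+\ell_w^2=\ell_{u+\mathrm iw}\,\ell_{u-\mathrm iw}\neq0$, and (1) again contradicts extremality. Hence $x^1,\dots,x^d$ agree up to scalars of modulus one, and the right-hand side equals $|F(x^1,\dots,x^1)|$. $\square$

Finally, return to the real setting of Section 3. Identity (1) does not involve $\mathcal F$, and it shows that every extreme point of $P$ has the form $\pm\ell_x^d$ with $\|x\|=1$. By Minkowski's theorem, a compact convex set in $\mathbb R^N$ is the convex hull of its extreme points. Every extreme point of $\operatorname{conv}P$ is an extreme point of $P$, so

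$$
\operatorname{conv}P=\operatorname{conv}\{\pm\ell_x^d\ :\ x\in K,\ \|x\|=1\}.
$$

This is the known dual form of Banach's theorem. Friedland and Lim [8, Section 5] state it in terms of nuclear norms and deduce it from Banach's theorem, whereas here it follows directly from (1).

## References

[1] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Mathematica, 7 (1938) 36–44.

[2] J. Bochnak and J. Siciak, *Polynomials and multilinear mappings in topological vector spaces*, Studia Mathematica, 39 (1971) 59–76.

[3] D. Carando and J. T. Rodríguez, *Symmetric multilinear forms on Hilbert spaces: where do they attain their norm?*, arXiv:1810.09373, 2018.

[4] M. Chatzakou and Y. Sarantopoulos, *Estimates for polynomial norms on Banach spaces*, arXiv:2107.05993, 2021.

[5] B. Chen, S. He, Z. Li, and S. Zhang, *Maximum block improvement and polynomial optimization*, SIAM Journal on Optimization, 22 (2012) 87–107. Statement numbers refer to the manuscript of October 7, 2011.

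[6] S. Dineen, *Complex Analysis on Infinite Dimensional Spaces*, Springer, London, 1999.

[7] S. Friedland, *Best rank one approximation of real symmetric tensors can be chosen symmetric*, Frontiers of Mathematics in China, 8 (2013) 19–40; arXiv:1110.5689.

[8] S. Friedland and L.-H. Lim, *Nuclear norm of higher-order tensors*, Mathematics of Computation, 87 (2018) 1255–1281; arXiv:1410.6072.

[9] S. He, Z. Li, and S. Zhang, *Approximation algorithms for homogeneous polynomial optimization with quadratic constraints*, Mathematical Programming, Series B, 125 (2010) 353–383.

[10] L. Hörmander, *On a theorem of Grace*, Mathematica Scandinavica, 2 (1954) 55–64.

[11] R. Hübener, M. Kleinmann, T.-C. Wei, C. González-Guillén, and O. Gühne, *The geometric measure of entanglement for symmetric states*, arXiv:0905.4822, 2009.

[12] O. D. Kellogg, *On bounded polynomials in several variables*, Mathematische Zeitschrift, 27 (1928) 55–64.

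[13] Yu. Nesterov and A. Nemirovski, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[14] A. Pappas, Y. Sarantopoulos, and A. Tonge, *Norm attaining polynomials*, Bulletin of the London Mathematical Society, 39 (2007) 255–264.

[15] J. G. van der Corput and G. Schaake, *Ungleichungen für Polynome und trigonometrische Polynome*, Compositio Mathematica, 2 (1935) 321–361.
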